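# Entrywise Curvature and Minimax Policy Evaluation for Multivariate Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong, Scheinfeld, Xu and Zheng showed that the value of a deterministic policy with a $d$-dimensional treatment has minimax mean-squared error $n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}$. Their theorem assumes a known bound $r$ on the Hessian of the first-stage error and a negligible product error. We replace $r$ by a separate bound for each Hessian entry. The rate is then determined by minimum-product assignments on principal submatrices, and it can be polynomially faster. Our upper and lower bounds agree up to logarithms for every matrix of bounds. They agree up to constants whenever the entries are powers of $n$. The exact power of the logarithm is read from a graph of optimal assignments and can grow quadratically in $d$. A second estimator needs no curvature bounds. It loses only logarithmic factors, and its loss is the smallest possible on the original scalar classes.

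## 1 Introduction

A deterministic policy with a continuous treatment is evaluated by borrowing observations from nearby treatments. The usual kernel asks all $d$ coordinates to be close to the policy action at once, so its rate deteriorates with $d$. Joint localization is needed only to the extent that the coordinates interact in the function being smoothed. We determine how much of it is needed.

Let $m_P$ be the outcome regression, $f_P$ the conditional treatment density, and $\theta$ the policy. Given references $\bar m,\bar f$ and a kernel $K$, consider

$$\widehat V_K=\mathbb P_n\Big[\bar m\{\theta(X),X\}+K\{A-\theta(X)\}\frac{Y-\bar m(A,X)}{\bar f(A\mid X)}\Big].\tag{1.1}$$

Put $g_P=(\bar m-m_P)f_P/\bar f$ and $G_P(v)=-\mathbb E_P\,g_P\{\theta(X)+v,X\}$. The bias identity of Namkoong et al. (2026) reads

$$\mathbb E_P\widehat V_K-V_P=B_{0,P}+\int KG_P-G_P(0).\tag{1.2}$$

Here the product error $B_{0,P}$ is the mean of $(\bar m-m_P)(1-f_P/\bar f)$ at the policy action. When it is negligible and the Hessian of $g_P$ has norm at most $r$, they obtain the minimax rate

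$$\mathfrak R_{n,d}(r)=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}.\tag{1.3}$$

This rate improves only when the first stage reduces every entry of the Hessian.

We assume instead that $|\partial_i\partial_kG_P|\le r_{ik}$ for a symmetric matrix $R=(r_{ik})$. For $S\subseteq\{1,\dots,d\}$, let

$$p_S=\min_{\pi}\prod_{i\in S}r_{i\pi(i)},\qquad p_\varnothing=1,$$

where $\pi$ ranges over permutations of $S$. With $L=\log(e+\sqrt n\max_i r_{ii})$, the rate becomes

$$\mathfrak R_n(R)=\max_{S}\Big(\frac{L^{\nu_S}\sqrt{p_S}}{n}\Big)^{4/(|S|+4)}.\tag{1.4}$$

The integer $\nu_S$ is defined in (2.1). If all entries equal $r$, then every $\nu_S$ is zero and (1.4) is (1.3). If the diagonal entries equal one and the others are at most $n^{-2/5}$, the minimax risk is $n^{-4/5}$ in every dimension, whereas (1.3) gives $n^{-4/(d+4)}$.

### 1.1 Contributions

(i) *An entrywise minimax theorem.* A signed multiscale kernel has risk at most $C\{\rho^2+\mathfrak R_n(R)\}$ when $|B_{0,P}|\le\rho$. Our lower bound matches up to logarithms for all $R$, and up to constants for every matrix whose entries are powers of $n$. The product error need not be negligible.

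(ii) *The exact logarithm.* Suppose the optimal assignment on $S$ is unique and consists of $q$ transpositions. Summing multiscale coefficients in absolute value gives the exponent $q+q^2$. A product of bivariate alternatives gives a lower bound with exponent $2q$. We show that the true exponent is $\nu_S=q(q+3)/2$. For $q\ge2$, both bounds therefore need a new argument.

(iii) *Unknown curvature.* One estimator attains (1.4) up to logarithms simultaneously for all $R$ and $\rho$. For a scalar radius, it attains (1.3) with $n$ replaced by $n/\log(e+\sqrt n\,r)$, and this loss is necessary. This determines the cost of an unknown radius, a question left open by Namkoong et al. (2026).

### 1.2 Related work

The closest work is Namkoong et al. (2026), from which we take the reference-assisted formulation and (1.2). The estimator (1.1) goes back to Kallus and Zhou (2018), and Kallus and Uehara (2020) study related doubly robust constructions. Bonvini and Kennedy (2026) reduce nuisance bias through higher-order corrections. Kim and Wang (2026) give minimax bounds over Sobolev classes. Lee et al. (2022) learn an ellipsoidal kernel for multivariate actions. Section 4 shows that a nonnegative kernel of any shape can miss (1.4) by a polynomial factor.

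For a linear functional on a convex class, the minimax rate is given by a modulus of continuity (Donoho and Liu, 1991). The work here lies in evaluating that modulus. Dimension reduction from exactly vanishing interactions is classical (Stone, 1985, 1994). Sums of tensorized differences come from Smolyak (1963) and hyperbolic-cross approximation. In that literature, linear programs describe approximation orders for intersections of mixed-smoothness classes, notably in work of Dinh Dũng and of Galeev; see Dũng et al. (2018). Statistical uses of mixed smoothness include Lin (2000) and Neumann (2000). The polynomial part of (1.4) follows this tradition. We know of no earlier determination of the logarithmic exponent for pointwise estimation under several supremum-norm bounds on mixed derivatives.

The logarithmic cost of pointwise adaptation is due to Lepski (1990), and we prove its necessity by the argument of Brown and Low (1996). Su et al. (2020) apply Lepski's principle to off-policy evaluation. Goldenshluger and Lepski (2008) and Serdyukova (2026) treat directional smoothness with an unknown orientation. Our adaptive estimator combines soft thresholding (Donoho and Johnstone, 1994) with medians of means (see Lugosi and Mendelson, 2019).

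**Organization.** Section 2 constructs the estimators, Section 3 states the results, and Section 4 works out examples. All proofs are in Appendix A.

## 2 Setup and estimator

The data are $n$ independent copies of $(X,A,Y)$, with $A\in\mathbb R^d$ and $X$ in an arbitrary measurable space. The target is $V_P=\mathbb E_P\,m_P\{\theta(X),X\}$. The references are fixed, so results for fitted references hold conditionally on an independent pilot sample.

We rescale the treatment so that the policy neighborhood is $\{(a,x):\|a-\theta(x)\|_\infty\le1\}$. Write

$$U=A-\theta(X),\qquad W=\frac{Y-\bar m(A,X)}{\bar f(A\mid X)},\qquad \Psi_S(t)=\Big(\frac{t\sqrt{p_S}}{n}\Big)^{4/(|S|+4)},$$

with $W=0$ outside the neighborhood.

### 2.1 The assignment graph

Fix a nonempty $S$ with $p_S>0$. Then $r_{ik}>0$ for all $i,k\in S$. Call a permutation *optimal* if it attains $p_S$. The *assignment graph* on $S$ has an edge $\{i,k\}$ whenever $\pi(i)=k$ for some optimal $\pi$. Loops are allowed and count as odd cycles.

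Let $S_0$ be the union of the nonbipartite components, and let $S_1,\dots,S_q$ be the bipartite components, where $q=q_S$. Put $w_b=|S_b|/2$, and order the bipartite components so that $w_1\ge\dots\ge w_q$. An optimal permutation exchanges the two sides of $S_b$, so each side has $w_b$ elements. The block $S_0$ is omitted when it is empty. Define

$$\nu_S=\sum_{b=1}^{q}(1+b\,w_b).\tag{2.1}$$

Let $e^{\kappa_S}p_S$ be the smallest product over nonoptimal permutations, and put

$$L_S=L\wedge(1+\kappa_S).$$

If all permutations are optimal, set $\kappa_S=0$; in this case $\nu_S=0$. If $S$ is empty or $p_S=0$, set $q_S=\nu_S=\kappa_S=0$.

**Lemma 2.1 (Dual scales).** *For nonempty $S$ with $p_S>0$, there are reals $(\tau_i)_{i\in S}$ with $\sum_i\tau_i=\frac12\log p_S$ such that*

$$\tau_i+\tau_k=\log r_{ik}\ \text{ on edges},\qquad \tau_i+\tau_k\le\log r_{ik}-\kappa_S/d\ \text{ on all other pairs}.$$

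### 2.2 A multiscale kernel

For $l\ge0$, let $k_l$ be the uniform density on $[-e^{-l},e^{-l}]$. Set $D_0=k_0$ and $D_l=k_l-k_{l-1}$. For $j\in\mathbb N_0^d$, write

$$D_j(v)=\prod_iD_{j_i}(v_i),\qquad |j|=\sum_ij_i.$$

Let $J=\lceil L\rceil$ and $[J]=\{1,\dots,J\}$. We regard $j\in[J]^S$ as a $d$-dimensional index that vanishes outside $S$.

For nonempty $S$ with $p_S>0$, take $\epsilon^2=\Psi_S(L^{\nu_S})$. For $j\in[J]^S$, define

$$y_i=j_i-\tau_i+\tfrac12\log\epsilon,\qquad E_b=\max_{\text{edges }\{i,k\}\subseteq S_b}(y_i+y_k),\qquad \Delta_b=w_bE_b-\sum_{i\in S_b}y_i.\tag{2.2}$$

Set $x_b=E_b-b\log J$ and $H_b=|x_b|+\Delta_b$. The retained indices and the kernel are

$$\Omega_S=\Big\{j\in[J]^S:\ x_b\le\frac1{4d}\sum_{b'\le b}H_{b'}\ \text{ for every block }b\Big\},\qquad K_R=D_{(0,\dots,0)}+\sum_S\sum_{j\in\Omega_S}D_j.\tag{2.3}$$

The shift $b\log J$ resolves each bipartite block more finely than the preceding one. When an index is discarded because of block $b$, the sums over later blocks telescope. Only the first $b$ bipartite blocks then contribute logarithms to the bias.

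### 2.3 An estimator that does not use the radii

Let $M$ be the moment bound in Assumption 3.1. Put

$$N_j=2|j|+3,\qquad \sigma_j=8(MN_je^{|j|}/n)^{1/2}.$$

For each $j$ with $N_j\le n$, form $N_j$ disjoint groups of $\lfloor n/N_j\rfloor$ observations. Let $\widehat\gamma_j$ be the median of the group means of $D_j(U)W$. Define

$$\widehat V_{\rm ad}=\mathbb P_n\bar m\{\theta(X),X\}+\sum_{j:N_j\le n}\operatorname{sign}(\widehat\gamma_j)\,(|\widehat\gamma_j|-\sigma_j)_+.\tag{2.4}$$

## 3 Theory

Throughout, $R$ is symmetric with entries in $[0,r_{\max}]$, and $0\le\rho\le1$. Both may depend on $n$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $r_{\max}$, $M$, $\underline f$ and $\overline f$.

### 3.1 Identification and local regularity

**Assumption 3.1 (Overlap and moments).** On the policy neighborhood, $m_P$ and $f_P$ are continuous in $a$, and

$$0<\underline f\le\bar f\le\overline f,\qquad \underline f/2\le f_P\le2\overline f.$$

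Moreover, $\mathbb E_P\bar m\{\theta(X),X\}^2\le M$ and

$$\sup_{\|v\|_\infty\le1}\mathbb E_P\big[f_P\{\theta(X)+v\mid X\}\,\mathbb E_P(W^2\mid U=v,X)\big]\le M.\tag{3.1}$$

Under consistency, unconfoundedness and continuity of the potential-outcome regression, $V_P$ is the mean outcome under the policy.

Let $\mathcal P(R,\rho)$ contain the laws that satisfy Assumption 3.1, have $|B_{0,P}|\le\rho$, and have $G_P\in C^{1,1}((-1,1)^d)$ with

$$|\partial_i\partial_kG_P|\le r_{ik}\quad\text{almost everywhere, for all }i,k.\tag{3.2}$$

When all entries equal $r$, this class contains the class (3.9) of Namkoong et al. (2026), after adjusting the fixed constants. Indeed, their curvature condition and Taylor's formula give

$$|G_P(v+z)+G_P(v-z)-2G_P(v)|\le r\|z\|_2^2.$$

Since $G_P$ is bounded, both functions $r\|v\|_2^2/2\pm G_P(v)$ are convex, which implies (3.2).

The lower bounds need the references to be regular at one context.

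**Assumption 3.2 (A regular context).** For some $x_0$, the function $\bar f(\cdot\mid x_0)$ is a probability density, both references are continuous in $a$ on the policy neighborhood at $x_0$, and $\bar m\{\theta(x_0),x_0\}^2\le M$.

### 3.2 Minimax bounds

**Theorem 3.3 (Entrywise minimax rate).** *For every $n\ge1$, $R$ and $\rho$,*

$$\sup_{P\in\mathcal P(R,\rho)}\mathbb E_P(\widehat V_{K_R}-V_P)^2\le C\Big\{\rho^2+\max_S\Psi_S(L^{\nu_S})\Big\}.\tag{3.3}$$

*Under Assumption 3.2,*

$$\inf_{\widetilde V}\sup_{P\in\mathcal P(R,\rho)}\mathbb E_P(\widetilde V-V_P)^2\ge c\Big\{\rho^2+\max_S\Psi_S(L_S^{\nu_S})\Big\}.\tag{3.4}$$

The two bounds can differ only if a nonoptimal permutation nearly ties with an optimal one. Exact ties are covered.

**Corollary 3.4 (Exact rates).** *Under Assumption 3.2, the minimax risk on $\mathcal P(R,\rho)$ is of order $\rho^2+\mathfrak R_n(R)$ in each of the following cases.*

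(a) *$r_{ik}=n^{-a_{ik}}$ for any fixed symmetric matrix with entries $a_{ik}\in[0,\infty]$. The constants may depend on this matrix.*

(b) *$q_S=0$ for every $S$. This includes $r_{ik}\equiv r$, uniformly over $r\in[0,r_{\max}]$.*

For $\rho=0$, the lower bound uses one context, a known density and Gaussian noise. It therefore also holds in the regression model of Namkoong et al. (2026, Theorem 3.7), with entrywise Hessian bounds, and case (b) recovers that theorem. The term $\rho^2$ in (3.4) is elementary: it arises because the class imposes no modulus of continuity on $f_P$.

### 3.3 Unknown curvature

**Theorem 3.5 (Adaptation).** *For every $n\ge1$, $R$ and $\rho$, the estimator (2.4) satisfies*

$$\sup_{P\in\mathcal P(R,\rho)}\mathbb E_P(\widehat V_{\rm ad}-V_P)^2\le C\Big\{\rho^2+\max_SL^{2q_S}\Psi_S(L)\Big\}.\tag{3.5}$$

*Conversely, suppose Assumption 3.2 holds and $\widetilde V$ has risk at most $C_0/n$ on $\mathcal P(0,0)$. Then, with $c$ also depending on $C_0$,*

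$$\sup_{P\in\mathcal P(R,\rho)}\mathbb E_P(\widetilde V-V_P)^2\ge c\Big\{\rho^2+\max_S\Psi_S(L\,L_S^{\nu_S})\Big\}.\tag{3.6}$$

These bounds agree when every $q_S$ is zero. In particular, the optimal adaptive rate for an unknown scalar radius is

$$\rho^2+\frac1n+\Big\{\frac{\log(e+\sqrt n\,r)}{n}\Big\}^{4/(d+4)}r^{2d/(d+4)}.$$

**Remark (Learned references).** Suppose $G_P=G'+G''$, where $G'$ satisfies (3.2) and the Hessian entries of $G''$ are bounded by $r'$. Then (3.3) and (3.5) hold with an additional term $Cr'^2$; see Appendix A.3. For the least-squares reference of Namkoong et al. (2026, Theorem 3.8), pilot error contributes $r'\le C\|\widehat\beta-\beta_P\|$. Its mean square is $O(1/N)$ for a pilot of size $N$, by their (A.10).

## 4 Examples and pricing interpretation

If $A$ is a vector of prices, $r_{ii}$ bounds the error in own-price curvature. The entry $r_{ik}$ bounds the error in the interaction between products $i$ and $k$. We take $\rho=0$ in this section.

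### 4.1 Small or sparse interactions

Let $r_{ii}=1$ and $r_{ik}=n^{-a}$ for $i\ne k$, where $a>0$. For $|S|\ge2$, the optimal permutations are the derangements. Thus $\nu_S=2$ when $|S|=2$, and $\nu_S=0$ otherwise. The minimax risk is of order

$$n^{-4/5}\vee\Big(\frac{\log^2n}{n^{1+a}}\Big)^{2/3}\quad(d=2),\qquad\qquad n^{-4/5}\vee n^{-(4+2ad)/(d+4)}\quad(d\ge3).$$

A first stage that learns only the cross-price interactions can therefore deliver the one-dimensional rate.

Signed weights are necessary for this gain. Let $K$ be any probability density on $[-1,1]^d$, and put $\mu=\int\|v\|_2^2K$. The admissible error $G_P(v)=c\|v\|_2^2$ produces bias $c\mu$. Half the mass of $K$ lies in a ball of radius $\sqrt{2\mu}$, so $\int K^2\ge c\mu^{-d/2}$. With Gaussian noise, the risk of (1.1) is then at least

$$c(\mu^2+n^{-1}\mu^{-d/2})\ge cn^{-4/(d+4)}.$$

For sparse interactions, let $r_{ik}=r$ when $i=k$ or when $i$ and $k$ are adjacent in a graph, and let $r_{ik}=0$ otherwise. Only cliques have $p_S>0$. The rate is $\mathfrak R_{n,\omega}(r)$, where $\omega$ is the clique number.

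### 4.2 Paired products

Let $d=2q$ and group the products into $q$ pairs. Set $r_{ik}=n^{-a}$ when $i$ and $k$ are partners, and set all other entries to one.

A set containing $k$ pairs and $l$ unpaired products has polynomial exponent $4(1+ak)/(2k+l+4)$. For $0<a<1/(q+4)$, the full set has the strictly smallest exponent. Its unique optimal permutation exchanges partners. Hence the minimax risk is of order

$$\Big\{\frac{(\log n)^{q(q+3)/2}}{n^{1+aq}}\Big\}^{2/(q+2)}.$$

For one, two, three and four pairs, the powers inside the braces are $2$, $5$, $9$ and $14$.

## 5 Conclusion

The curvature left by the first stage enters the minimax risk through assignments on its entries. Their values give the polynomial rate, and the bipartite components of their graph give the logarithm. A scalar radius is the case in which all assignments tie.

Two gaps remain, both logarithmic. Theorem 3.3 need not be exact when distinct assignment products differ by a subpolynomial factor. Theorem 3.5 need not be exact when a bipartite component is present. We have also kept $d$ fixed and have not tracked how the constants depend on it.

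## A Proofs and supporting calculations

### A.1 Assignments and coefficients

*Proof of Lemma 2.1.* Give the pair $(i,k)$ cost $\log r_{ik}$ if it is an edge, and cost $\log r_{ik}-\kappa_S/d$ otherwise. Optimal permutations keep their cost, and any other permutation loses at most $\kappa_S$. The minimum cost is therefore still $\log p_S$.

By duality for the assignment problem (Kuhn, 1955), there are reals $\alpha_i,\beta_k$ with total sum $\log p_S$ such that $\alpha_i+\beta_k$ is at most the cost of $(i,k)$. The costs are symmetric, so $\tau_i=(\alpha_i+\beta_i)/2$ satisfies the same inequalities. Summing them along an optimal permutation forces equality on each of its edges. □

**Lemma A.1 (Counting).** *In (2.2), $\Delta_b\ge0$. For every $\epsilon>0$, $a\in\mathbb R$ and $\eta>0$,*

$$\sum_{j\in[J]^{S_b}}e^{-\eta(|E_b-a|+\Delta_b)}\le\begin{cases}C_\eta,&b=0,\\ C_\eta J,&b\ge1.\end{cases}$$

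*Proof.* Every optimal permutation $\pi$ preserves $S_b$, and

$$2\Delta_b=\sum_{i\in S_b}(E_b-y_i-y_{\pi(i)}).$$

The summands are nonnegative, and each edge appears for some optimal $\pi$. Thus $0\le E_b-y_i-y_k\le2\Delta_b$ on every edge of $S_b$.

Suppose $|E_b-a|+\Delta_b\le t$, and put $z_i=y_i-a/2$. Then $|z_i+z_k|\le2t$ on edges. In $S_0$, each vertex lies on an odd closed walk of length at most $3d$. Alternating summation along this walk gives $|z_i|\le3dt$, so there are at most $C(1+t)^d$ indices.

For $b\ge1$, fix one coordinate in $J$ possible ways. Connectivity confines each other coordinate to an interval of length $4dt$. There are then at most $CJ(1+t)^d$ indices. Summation over integer $t$ proves the lemma. □

Write $G=G_P$. Conditioning on $(A,X)$ and using (3.1) gives, for bounded $K$ supported on $[-1,1]^d$,

$$\mathbb E_P\{K(U)W\}=\int KG,\qquad \mathbb E_P\{K(U)^2W^2\}\le M\int K^2.\tag{A.1}$$

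Also $V_P=\mathbb E_P\bar m\{\theta(X),X\}+G(0)-B_{0,P}$, which yields (1.2). Since $\int k_lk_{l'}=e^{l\wedge l'}/2$, the functions $D_j$ are orthogonal and $\int D_j^2\le e^{|j|}$. Put $\gamma_j=\int D_jG$.

**Lemma A.2 (Coefficient bounds).** *If $j_i,j_k\ge1$, where $i=k$ is allowed, then $|\gamma_j|\le Cr_{ik}e^{-j_i-j_k}$. More generally, for $i,k\in I\subseteq S$ and fixed $j_I\in[J]^I$,*

$$\Big|\sum_{j_{S\setminus I}\in[J]^{S\setminus I}}\gamma_j\Big|\le Cr_{ik}e^{-j_i-j_k}.\tag{A.2}$$

*Moreover, $G(0)=\sum_j\gamma_j$ with absolute convergence, and*

$$\sum_{j:\,\max_ij_i>J}|\gamma_j|\le Cn^{-1/2}.\tag{A.3}$$

*Proof.* For $l\ge1$, the univariate function $D_l$ annihilates affine functions, has $L_1$ norm at most two, and is supported on $[-e^{1-l},e^{1-l}]$.

If $i=k$, subtract from $G$ its first-order Taylor polynomial in $v_i$. The remainder is at most $r_{ii}v_i^2/2$ in absolute value. If $i\ne k$, replace $G$ by

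$$G-G|_{v_i=0}-G|_{v_k=0}+G|_{v_i=v_k=0},$$

which is at most $r_{ik}|v_iv_k|$ in absolute value. These inequalities hold everywhere by mollification, and neither replacement changes $\gamma_j$. This proves the first bound.

That argument uses only the $L_1$ norms of the remaining factors. It therefore proves (A.2) as well, because $\sum_{l=1}^JD_l=k_J-k_0$ has $L_1$ norm at most two.

With $r_*=\max_ir_{ii}$, we have $|\gamma_j|\le Cr_*e^{-2\max_ij_i}$ for $j\ne0$. The series thus converges absolutely, and the tail in (A.3) is at most $Cr_*e^{-J}\le Cn^{-1/2}$. Finally, the sum over $\{0,\dots,l\}^d$ equals $\int k_l^{\otimes d}G$, which tends to $G(0)$. □

If $p_S=0$, then $r_{ik}=0$ for some $i,k\in S$. All coefficients whose index has support $S$ then vanish.

### A.2 The upper bound

*Proof of (3.3).* Fix a nonempty $S$ with $p_S>0$. For $\epsilon^2=\Psi_S(t)$, Lemma 2.1 and (2.2) give

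$$\min_{\text{edges }\{i,k\}\subseteq S_b}r_{ik}e^{-j_i-j_k}=\epsilon e^{-E_b},\qquad \frac{e^{|j|}}n=\frac{\epsilon^2}{t}\exp\Big\{\sum_b(w_bE_b-\Delta_b)\Big\}.\tag{A.4}$$

In this proof $t=L^{\nu_S}$.

For the bias, partition $[J]^S\setminus\Omega_S$ according to the first block $b$ that violates (2.3). Membership in this part depends only on the coordinates in $I=\bigcup_{b'\le b}S_{b'}$. Sum out the other coordinates using (A.2). On this part,

$$e^{-E_b}=J^{-b}e^{-x_b}\le J^{-b}\prod_{b'\le b}e^{-H_{b'}/(4d)}.$$

By Lemma A.1, the last product sums to at most $CJ^b$ over $j_I$. Hence

$$\Big|\sum_{j\in[J]^S\setminus\Omega_S}\gamma_j\Big|\le C\epsilon.\tag{A.5}$$

For the variance, let $H=\sum_bH_b$. On $\Omega_S$, each positive part $x_b^+$ is at most $H/(4d)$. Since $w_b\ge1/2$ and $\sum_b2w_b\le d$,

$$\sum_b(w_bx_b-\Delta_b)=\sum_b(2w_bx_b^+-w_b|x_b|-\Delta_b)\le\frac H4-\frac H2=-\frac H4.\tag{A.6}$$

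Equation (A.4) and Lemma A.1 now give

$$\sum_{j\in\Omega_S}\frac{e^{|j|}}n\le\frac{\epsilon^2}{L^{\nu_S}}\,J^{\sum_bbw_b}\sum_{j\in[J]^S}e^{-H/4}\le C\epsilon^2\frac{J^{\nu_S}}{L^{\nu_S}}\le C\epsilon^2.\tag{A.7}$$

Sum over $S$. Equations (1.2), (A.3) and (A.5) bound the squared bias by $C\{\rho^2+\mathfrak R_n(R)\}$. Orthogonality, (A.1) and (A.7) bound the variance by $C\mathfrak R_n(R)$. □

### A.3 The adaptive upper bound

*Proof of (3.5).* By (A.1), each group mean has expectation $\gamma_j$ and variance at most $\sigma_j^2/32$. If the median deviates by more than $t\sigma_j$, so do at least half of the group means. For $t\ge1$, Chebyshev's inequality therefore gives

$$P(|\widehat\gamma_j-\gamma_j|>t\sigma_j)\le2^{N_j}(32t^2)^{-N_j/2}\le(et)^{-N_j}.$$

Let $\xi_j=(|\widehat\gamma_j-\gamma_j|-\sigma_j)_+$. Since $N_j\ge3$, integration gives $\mathbb E\xi_j^2\le\sigma_j^2e^{-N_j}$. Hence $\sum_j(\mathbb E\xi_j^2)^{1/2}\le Cn^{-1/2}$.

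Soft thresholding is 1-Lipschitz, so its error at index $j$ is at most $(|\gamma_j|\wedge2\sigma_j)+\xi_j$. An omitted index has $N_j>n$, and then $|\gamma_j|\le\sigma_j$ by (A.1). Minkowski's inequality and (A.3) bound the root mean-squared error by

$$\rho+Cn^{-1/2}+\sum_{S\ne\varnothing}\ \sum_{j\in[J]^S}(|\gamma_j|\wedge2\sigma_j).$$

Fix $S$ with $p_S>0$, and use (2.2) with $\epsilon^2=\Psi_S(L)$. Put $H'=\sum_b(|E_b|+\Delta_b)$. If some $E_b$ exceeds $H'/(4d)$, Lemma A.2 and (A.4) give $|\gamma_j|\le C\epsilon e^{-H'/(4d)}$. Otherwise the calculation (A.6) applies with $E_b$ in place of $x_b$. Since $N_j\le CL$, it gives $\sigma_j\le C\epsilon e^{-H'/8}$. By Lemma A.1, the sum for $S$ is at most $C\epsilon J^{q_S}$. □

For the remark on learned references, the coefficients of $G''$ satisfy

$$\sum_{j\ne0}|\gamma_j''|\le Cr'\sum_je^{-2\max_ij_i}\le Cr'.$$

Each of the two proofs therefore incurs an additional error of at most $Cr'$.

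### A.4 A least favorable function

The upper bound pays a factor $J$ at each step of an ordering of the blocks. The alternative must be difficult for all orderings at once. We first construct it in logarithmic coordinates, one for each bipartite block.

**Lemma A.3.** *Let $1\le q\le d$ and $d\ge w_1\ge\dots\ge w_q\ge1$. There is $T_0=T_0(d)$ such that, for every $T\ge T_0$, some smooth $F:\mathbb R^q\to\mathbb R$ has the following properties.*

(a) *$F$ vanishes outside $(0,\infty)^q$, and $F(T,\dots,T)\ge cT^q$. On $(-\infty,T]^q$, its derivatives of order zero, one and two are bounded by $CT^q$.*

(b) *On $(-\infty,T]^q$, $|\partial_b^2F(x)|\le CT^{q-1}e^{-x_b}$ for every $b$.*

(c) *With $w=(w_1,\dots,w_q)$,*

$$\sum_{z\in\mathbb Z^q}\ \sup_{x\in z+[0,1]^q}F(x)^2e^{-w^\top x}\le CT^{-\sum_b(b-1)w_b}.$$

*Proof.* In this proof $x$ and $y$ denote new variables. Put $\Lambda=\log T$, $\delta=1/(4d^2)$ and $\delta'=\delta/8$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$.

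*Step 1: a sum of ramps.* For $0\le k\le q-1$, define

$$\phi_k(t)=(t-k\Lambda)\,\zeta\{t-(k-\delta')\Lambda\},\qquad \psi_k=\phi_k-\phi_{k+1},\qquad\phi_q=0.$$

These functions have the following properties:

- $\psi_k(t)=0$ for $t\le(k-\delta')\Lambda$.
- For $k\le q-2$, $|\psi_k|\le C\Lambda$, and $\psi_k(t)=\Lambda$ for $t\ge q\Lambda$.
- $|\psi_{q-1}(t)|\le C(\Lambda+t_+)$.
- $|\phi_k'|+|\phi_k''|\le C\Lambda$, and $\phi_k''(t)=0$ for $t\ge(k-\delta')\Lambda+1$.

Let $\mathcal U$ contain the vectors in $\{0,\dots,q-1\}^q$ that have at most $l$ entries smaller than $l$, for every $l$. Up to reflection, these are the parking functions of Konheim and Weiss (1966). Define

$$F_0(x)=\sum_{k\in\mathcal U}\prod_{b=1}^q\psi_{k_b}(x_b).$$

At $(T,\dots,T)$ every term is nonnegative, and one term equals $\{T-(q-1)\Lambda\}^q\ge cT^q$. The derivative bounds in (a) also hold for $F_0$.

We check (b) for $F_0$, taking $b=1$ by symmetry. Fix $k_2,\dots,k_q$. The admissible values of $k_1$, if there are any, form an interval $\{k,\dots,q-1\}$. The corresponding functions $\psi_{k_1}$ sum to $\phi_k$.

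If $k\ge1$, lowering $k_1$ from $k$ to $k-1$ violates the constraint with $l=k$. Thus at least $k$ of the other entries are smaller than $k$, and their factors are $O(\Lambda)$. For every $k\ge0$, this group of terms therefore contributes at most $C\Lambda^qT^{q-1-k}$ to $|\partial_1^2F_0|$. It contributes only where $x_1\le(k-\delta')\Lambda+1$, and there $T^{-k}\le eT^{-\delta'}e^{-x_1}$. Since $\Lambda^qT^{-\delta'}\le C$, property (b) holds for $F_0$.

*Step 2: local factorization.* Sort the coordinates as $x_{(1)}\le\dots\le x_{(q)}$, and put

$$y_l=x_{(l)}-(l-1)\Lambda,\qquad Y_l=\sum_{i\le l}|y_i|.$$

A nonzero term of $F_0$ has $x_b\ge(k_b-\delta')\Lambda$ for all $b$, and the $l$th smallest entry of $k$ is at least $l-1$. Hence

$$y_l\ge-\delta'\Lambda\quad\text{for every }l,\text{ on the support of }F_0.\tag{A.8}$$

Suppose that, at a point of this support, $Y_l<\Lambda/3$. The $l$ smallest coordinates are then distinct and separated from the others. In a nonzero term, the coordinate of rank $i\le l$ has label at most $i-1$. Induction on $i$ and the definition of $\mathcal U$ force that label to equal $i-1$. In a neighborhood of the point,

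$$F_0(x)=Q\prod_{i\le l}y_i\,\zeta(y_i+\delta'\Lambda).\tag{A.9}$$

Here $Q$ depends only on the other $q-l$ coordinates. It satisfies $|Q|\le CT^{q-l}$ when they are at most $T$, and $Q=1$ when $l=q$.

*Step 3: a cutoff.* Define

$$F=F_0\prod_{l=1}^q\eta_l,\qquad \eta_l=\zeta\Big(y_l+\delta\sum_{i<l}\sqrt{1+y_i^2}\Big).$$

At a point in the support of $F_0$, call $l$ *active* if the argument of $\eta_l$ lies in $[0,1]$. An inactive factor is locally constant. If $l$ is active, then

$$y_l\le1,\qquad \delta Y_{l-1}\le1-y_l.\tag{A.10}$$

Together with (A.8), this gives $Y_l<\Lambda/3$ when $T_0$ is large. By Step 2, $\eta_l$ is then locally a smooth function of the $l$ smallest coordinates, with bounded first and second derivatives.

It follows that $F$ is smooth and satisfies the derivative bounds in (a). The factor $\eta_1=\zeta(x_{(1)})$ gives the support claim, and every factor equals one at $(T,\dots,T)$. This proves (a).

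For (b), let $l$ be the largest active index. If there is none, or if $x_b$ is not among the $l$ smallest coordinates, the cutoff is locally constant in $x_b$ and Step 1 applies. Otherwise (A.9) and (A.10) give

$$|\partial_b^2F|\le C(1+Y_l)^qT^{q-l}\le C(2-y_l)^qT^{q-l}\le Ce^{-y_l}T^{q-l}=CT^{q-1}e^{-x_{(l)}}.$$

Since $x_b\le x_{(l)}$, this proves (b).

*Step 4: the weighted norm.* Write $Y=Y_q$. Where $F\ne0$, each negative part $y_l^-$ is at most $\delta(q+Y)$. By the rearrangement inequality,

$$w^\top x\ge\Lambda\sum_b(b-1)w_b+Y-2d\sum_ly_l^-\ge\Lambda\sum_b(b-1)w_b+\frac Y2-C.$$

Also $|F|\le C(1+Y)^q$. For $Y<\Lambda/3$, this follows from (A.9) with $l=q$. For $Y\ge\Lambda/3$, it follows from $|F_0|\le C(\Lambda+Y)^q$. Therefore

$$F(x)^2e^{-w^\top x}\le CT^{-\sum_b(b-1)w_b}e^{-Y/4}.$$

Finally, $Y$ is the $\ell_1$ distance from $x$ to one of the $q!$ permutations of $(0,\Lambda,\dots,(q-1)\Lambda)$. Summing over unit cubes proves (c). □

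**Lemma A.4.** *For every $S$ with $p_S>0$ and every $\epsilon>0$, there is a smooth even function $u$ on $\mathbb R^d$ such that*

$$u(0)\ge c\epsilon,\qquad \|u\|_\infty\le C\epsilon,\qquad \|\partial_i\partial_ku\|_\infty\le Cr_{ik},\qquad \int_{[-1,1]^d}u^2\le\frac{C\epsilon^{2+|S|/2}}{L_S^{\nu_S}\sqrt{p_S}}.$$

*Proof.* The function will depend only on the coordinates in $S$. For $S=\varnothing$, take $u=\epsilon$. Otherwise put $T=(L_S-1)/(2d)$, and fix a smooth, even, compactly supported $\varphi$ with $\varphi(0)=1$.

If $q_S=0$ or $T<T_0$, then $L_S^{\nu_S}\le C$. In this case take

$$u(v)=\epsilon\prod_{i\in S}\varphi(v_i/h_i),\qquad h_i=\sqrt\epsilon\,e^{-\tau_i}.$$

All claims follow from Lemma 2.1.

In the remaining case, $T\asymp L_S$. Set $h_i=\sqrt\epsilon\,e^{-\tau_i}$ on $S_0$ and $h_i=\sqrt{\epsilon/T}\,e^{-\tau_i}$ on $S\setminus S_0$. Let $S_b^+$ and $S_b^-$ be the sides of $S_b$, and define

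$$\varrho_b^\pm(v)=\Big(e^{-T}+\sum_{i\in S_b^\pm}v_i^2/h_i^2\Big)^{1/2},\qquad s_b=-\log(\varrho_b^+\varrho_b^-).$$

Then $s_b\le T$, with equality at the origin. With $F$ from Lemma A.3, put

$$u(v)=\epsilon T^{-q}F(s_1,\dots,s_q)\prod_{i\in S_0}\varphi(v_i/h_i).$$

Lemma A.3(a) gives the first two claims.

For the Hessian, there are three cases. On an edge of $S_0$,

$$|\partial_i\partial_ku|\le C\epsilon/(h_ih_k)=Cr_{ik}.$$

On an edge of $S_b$ with $b\ge1$, the endpoints lie on opposite sides. Thus $\partial_i\partial_ks_b=0$ and $|\partial_is_b\,\partial_ks_b|\le e^{s_b}/(h_ih_k)$. Lemma A.3(b) gives

$$|\partial_i\partial_ku|\le C\epsilon/(Th_ih_k)=Cr_{ik}.$$

On any other pair in $S$, use $|\partial_is_b|\le e^{T/2}/h_i$ and $|\partial_i\partial_ks_b|\le Ce^T/(h_ih_k)$. Lemmas A.3(a) and 2.1 give

$$|\partial_i\partial_ku|\le CTe^Te^{\tau_i+\tau_k}\le Ce^{2T-\kappa_S/d}r_{ik}\le Cr_{ik}.$$

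It remains to bound the integral. In block $b$, put $a_\pm=(\sum_{i\in S_b^\pm}v_i^2/h_i^2)^{w_b/2}$. Both sides have dimension $w_b$, so Lebesgue measure pushes forward to a constant times $(\prod_{i\in S_b}h_i)\,da_+\,da_-$. For $0\le z\le T$, the inequality $s_b\ge z$ implies

$$a_+a_-\le e^{-w_bz},\qquad a_\pm\le e^{w_b(T/2-z)}.$$

This planar region has area $e^{-w_bz}\{1+w_b(T-z)\}\le CTe^{-w_bz}$.

Partition the support of $u$ by the integer parts of $s_1,\dots,s_q$, and apply Lemma A.3(c). We obtain

$$\int_{[-1,1]^d}u^2\le C\epsilon^2\,T^{-2q}\,T^{q}\,T^{-\sum_{b\ge1}(b-1)w_b}\prod_{i\in S}h_i.$$

Since $\prod_ih_i=\epsilon^{|S|/2}p_S^{-1/2}T^{-\sum_{b\ge1}w_b}$, the total power of $T$ is $-\nu_S$. □

### A.5 The lower bounds

Choose $\sigma\in(0,1]$ with $10\sigma^2\overline f/\underline f^2\le M$. Every law below has $X\equiv x_0$, independent $N(0,\sigma^2)$ outcome noise, and $|m_P-\bar m|\le2\sigma$. Hence (3.1) holds.

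*The curvature terms in (3.4) and (3.6).* For $\ell\in\{1,L\}$, put

$$\epsilon^2=\max_S\Psi_S(\ell L_S^{\nu_S}).$$

This is bounded by a constant, because $L\le\log(e+\sqrt n\,r_{\max})$. Take $u$ from Lemma A.4 for a maximizing set. Then $n\int_{[-1,1]^d}u^2\le C\ell$.

Let $P_0$ and $P_1$ both have treatment density $\bar f$. Give $P_0$ the regression $\bar m$. For $P_1$, add $\alpha u\{a-\theta(x_0)\}$ on the policy neighborhood. For a small constant $\alpha>0$, we have $\alpha\|u\|_\infty\le\sigma$ and

$$P_0\in\mathcal P(0,0),\qquad P_1\in\mathcal P(R,0),\qquad V_{P_1}-V_{P_0}\ge c\epsilon.$$

Since $\nabla u(0)=0$, a small $\alpha$ also enforces any fixed gradient bound, as required in the regression model of Namkoong et al. (2026).

Let $\mathcal L$ be the likelihood ratio of the two $n$-sample laws. After decreasing $\alpha$ if necessary,

$$\mathbb E_{P_0}\mathcal L^2\le\exp\Big(2n\overline f\,\alpha^2\sigma^{-2}\int_{[-1,1]^d}u^2\Big)\le e^{\ell/5}.$$

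Write $\mathcal E_i$ for the mean-squared error of $\widetilde V$ under $P_i$. The Cauchy–Schwarz inequality gives

$$c\epsilon\le\mathbb E_{P_1}(V_{P_1}-\widetilde V)+\mathbb E_{P_0}\{\mathcal L(\widetilde V-V_{P_0})\}\le\sqrt{\mathcal E_1}+e^{\ell/10}\sqrt{\mathcal E_0}.\tag{A.11}$$

Taking $\ell=1$ gives the curvature term in (3.4).

For (3.6), take $\ell=L$. The empty set and the singletons show that

$$n\epsilon^2\ge1\vee(\sqrt n\,r_*)^{2/5}\ge ce^{2L/5}.$$

If $\mathcal E_0\le C_0/n$, the last term of (A.11) is at most $C\sqrt{C_0}\,e^{-L/10}\epsilon$. Thus $\mathcal E_1\ge c\epsilon^2$ once $L$ exceeds a constant depending on $C_0$. For smaller $L$, the claim follows from the case $\ell=1$.

*The product term.* Let $\varphi_t:\mathbb R^d\to[0,1]$ be continuous, equal to one at $\theta(x_0)$, and supported within distance $t$ of that point. Put

$$\omega_t=\frac{1+\rho\varphi_t}{1+\rho\int\varphi_t\,\bar f(\cdot\mid x_0)}\in[1/2,2].$$

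Compare the laws whose density and regression are

$$(\bar f,\ \bar m+\sigma)\qquad\text{and}\qquad(\bar f\omega_t,\ \bar m+\sigma/\omega_t).$$

Both have $g_P\equiv-\sigma$. Their product errors are zero and $\sigma[1-1/\omega_t\{\theta(x_0)\}]\in[0,\rho]$, respectively. Both therefore belong to $\mathcal P(0,\rho)$.

As $t\downarrow0$ with $n$ fixed, the total variation distance between the $n$-sample laws tends to zero. The absolute difference of their values tends to $\sigma\rho/(1+\rho)$. Le Cam's two-point inequality gives the lower bound $c\rho^2$. Combining it with the curvature terms completes the proofs of Theorems 3.3 and 3.5. □

*Proof of Corollary 3.4.* In case (b), every $\nu_S$ is zero, so (3.3) and (3.4) agree. In case (a), the assignment graphs do not depend on $n\ge2$. If $\nu_S>0$, the identity permutation is not optimal, and $\kappa_S$ is a fixed positive multiple of $\log n$. Since $L\le\log(e+\sqrt n)$, we have $L_S\asymp L$. □
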